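# Communication, Watermark Strength and Efficiency in Single-Draft Speculative Sampling: An Order-Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling attains its best acceptance rate, $1-\|P-Q\|_{\rm TV}$, when the verifier knows the draft distribution $Q$. Coupling through a shared watermark key needs no such knowledge, but can nearly double the rejection rate. Liu, Wan, Gao and Gündüz left open how communication, watermark strength and efficiency trade off between these extremes. We determine the trade-off, up to constant factors, for one draft token and one-way communication.

Suppose the two distributions are within total variation $\delta$ and the draft has min-entropy at least $H$. We seek an exactly lossless scheme whose acceptance is within $\varepsilon$ of optimal, which sends $c$ bits besides the token, and whose watermark evidence is at most $\Delta$ bits below the target's entropy. The threshold for such a scheme to exist is
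$$c+\min\{\Delta,H\}\;\asymp\;\log(1/\varepsilon)\,\log^2(\delta/\varepsilon),$$
provided that $\delta/\varepsilon$ and $\Delta$ exceed absolute constants and the vocabulary has at least $2^H/\varepsilon$ tokens. In particular, $O(\log^3(1/\varepsilon))$ bits suffice for all distributions on every vocabulary, and this order is optimal for large vocabularies. For drafts of high min-entropy, the message can be replaced entirely by a loss of watermark strength.

## 1 Introduction

Speculative sampling [1, 2] lets a cheap model propose tokens that an expensive model checks, without altering the output distribution. Unbiased watermarking [3] ties each token to a secret key, again without altering the distribution. The two techniques use the same sampling randomness, and Hu and Huang [4] showed that they can conflict.

Two ways of verifying a draft are well understood. If the verifier knows both the target $P$ and the draft distribution $Q$, it can accept with probability $1-\tau$, where $\tau=\|P-Q\|_{\rm TV}$. If the two models only share a key, each can sample from a common Poisson process. The output is then watermarked and independent of the drafter, but the worst-case acceptance falls to $(1-\tau)/(1+\tau)$ [5, 6]. Liu, Wan, Gao and Gündüz [7] build a watermarkable multi-draft sampler on the second approach. They close by asking for a characterization of the trade-off among communication, watermark strength and efficiency.

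We study this question in its basic form: **how much must a drafter send along with one token, and how much watermark strength must be given up, to approach the optimal acceptance rate?** One-way communication is the natural model when drafting and verification run on different machines and each round trip is costly.

The answer is a single budget,
$$\Phi(\varepsilon,\delta):=\log(1/\varepsilon)\,\log^2(\delta/\varepsilon),$$
which can be paid in message bits or, up to the min-entropy of the draft, in watermark bits. Our contributions are as follows.

- **A lossless scheme with a short message.** For $\varepsilon\le\delta/2$, a message of $O(\Phi)$ bits brings acceptance within $\varepsilon$ of optimal on all pairs with $\tau\le\delta$. The length does not depend on the vocabulary, and the watermark evidence is within a constant of the entropy. The output law is exactly $P$, even though the message is a hash that is sometimes decoded wrongly (Theorem 4.3).
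- **Watermark strength as a substitute for communication.** If the draft has enough min-entropy, message bits can be hidden in the draft token at one bit of evidence each. With min-entropy at least a constant multiple of $\Phi$, the verifier needs only the token (Theorem 4.4).
- **A matching converse.** For large $\delta/\varepsilon$ and vocabularies of size at least $2^H/\varepsilon$, every scheme satisfies $c+\min\{\Delta,H\}=\Omega(\Phi)$. This holds for every drafting rule and every model-free detector (Theorem 5.1).

## 2 Related Works

**Coupling and communication.** The bound $(1-\tau)/(1+\tau)$ is attained by weighted MinHash [8] and by exponential races [6, 9]. Bavarian et al. [5] proved it optimal in the worst case. Poisson representations [10, 11] underlie the multi-draft scheme of [7]; see also [12].

The closest earlier result on limited communication is by Daliri, Musco and Suresh [6]. They come within $\varepsilon$ of the maximal coupling with $O(\log(V/\varepsilon))$ expected bits on a vocabulary of size $V$, using several rounds of interaction. Their baseline of sending a discretized distribution costs $O(V\log(V/\varepsilon))$ bits. Distributed decoders likewise transmit a distribution [13] or sample the correction interactively [14].

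**Watermarking under speculation.** The schemes of [4, 15, 16] let the verifier use the whole draft distribution. In particular, TextSeal2 [16] keeps both the acceptance rate and a watermark on correction tokens. Carrying a message by letting it select the sampling key is an idea from multi-bit watermarking, for example [17]. Here the recipient is the verifier.

**Sketching.** Finding a coordinate where two strings differ is the universal relation problem. Our search over scales follows Jowhari, Sağlam and Tardos [18]. Our peeling lemma adapts the lower-bound argument of Kapralov et al. [19]; we prove the version we need in full. Small linear sketches cannot sample with zero error [20], so exact losslessness requires an additional idea.

**Notations.** The vocabulary $\mathcal V$ is finite, of size $V$. We write $\log$ for the base-2 logarithm, $\mathrm{Ent}$ for Shannon entropy, and $\tau=\|P-Q\|_{\rm TV}$. The residual distribution is $(P-Q)_+/\tau$. All implied constants are absolute.

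## 3 Speculative Sampling with Limited Communication

We consider one position of the text. The key $\zeta$ is a random object, independent of $P$ and $Q$, that contains all randomness. A *scheme* has three stages.

1. **Draft.** From $(Q,\zeta)$, the drafter produces a token $X$ and a binary string $M$.
2. **Verification.** From $(P,\zeta,X,M)$, the verifier produces the output $Y$. The draft is accepted if $Y=X$.
3. **Detection.** The detector knows neither distribution. It computes a $p$-value $\pi(y,\zeta)\in[0,1]$, meaning that $\mathbf P(\pi(y,\zeta)\le u)\le u$ for every fixed token $y$ and every $u\ge0$.

We measure watermark strength by $\mathbf E[-\log\pi(Y,\zeta)]$, a per-token analogue of the log-$p$-value metric of [4, 7]. When $Y\sim P$, integrating the bound $\mathbf P(Y=y,\pi\le u)\le\min\{u,P(y)\}$ against $du/u$ shows that the strength is at most $\mathrm{Ent}(P)+\log e$.

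**Definition 3.1.** Fix $\delta\in(0,1]$ and $H\ge0$. A pair $(P,Q)$ is *admissible* if $\tau\le\delta$ and $\max_xQ(x)\le2^{-H}$. For $c,\Delta,\varepsilon\ge0$, a *$(c,\Delta,\varepsilon)$-scheme* is one that is lossless, meaning $Y\sim P$ for all pairs, and that satisfies, on every admissible pair,
$$\mathbf E|M|\le c,\qquad \mathbf E[-\log\pi(Y,\zeta)]\ge\mathrm{Ent}(P)-\Delta,\qquad \mathbf P(Y=X)\ge1-\tau-\varepsilon .$$

Taking $\delta=1$ and $H=0$ makes every pair admissible. The definition does not require $X\sim Q$. To generate a whole text, one uses an independent key at each context, as in [7]; the chain rule then gives the exact target law.

## 4 Watermarkable Speculative Sampling with a Short Message

The scheme has two components: Poisson processes that expose the residual distribution, and a decoder whose errors do not depend on its input.

### 4.1 Poisson Boards

A *board* is a unit-intensity Poisson process on $\mathcal V\times[0,\infty)^2$. Its points $(x,h,t)$ are *darts*, with token $x$, height $h$ and time $t$. A dart is *under $P$* if its location $(x,h)$ lies in $\Gamma_P:=\{(x,h):h\le P(x)\}$, a set of measure one.

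Cut time into unit slots. Let $a_i=1$ if slot $i$ contains a dart under $Q$, and $a_i=0$ otherwise. Define $b_i$ in the same way for $P$. Slot $i$ is a *witness* if $b_i=1$ and $a_i=0$. When $b_i=1$, let $Z_i$ be the token of the earliest dart under $P$ in that slot.

**Lemma 4.1.**

1. The darts under $P$ arrive at rate one. Their locations are i.i.d. uniform on $\Gamma_P$ and independent of their times, so their tokens are i.i.d. with law $P$.
2. With probability $(1-\tau)/(1+\tau)\ge1-2\tau$, the earliest dart under $Q$ is also the earliest dart under $P$.
3. The slots are independent. Each is a witness with probability $p=e^{-1}(1-e^{-\tau})\in[\tau/5,\tau/2]$, and has $a_i\ne b_i$ with probability $2p$.
4. Given the string $b$, each defined $Z_i$ has law $P$. Given both $a$ and $b$, the token $Z_i$ of a witness has the residual law.

Thus one bit from the drafter can certify a sample from the residual distribution.

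### 4.2 Decoding with Input-Independent Errors

**Lemma 4.2.** Let $\mathcal L$ be a finite list with at most one *true* entry. Suppose the true entry is marked, and every other entry is marked independently with probability $\beta$. Decode as follows.

- If nothing is marked, return $\bot$.
- If exactly one entry is marked, return it with probability $1-\beta$.
- In all remaining cases, return a uniformly random entry of $\mathcal L$.

The result has the following law. With probability $(1-\beta)^{|\mathcal L|}$ it is *correct*: the true entry, or $\bot$ if there is none. Otherwise it is uniform on $\mathcal L$.

The deliberate extra error in the second case makes the error law the same whether or not a true entry exists.

### 4.3 The Scheme

**Core idea.** The drafter hashes its slot bits at several scales. At a suitable scale, the two bit strings differ in few places and contain a witness, so the verifier obtains a residual sample. It can then run the maximal coupling.

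A wrong decoding would normally bias the output. To prevent this, the verifier also passes its own accept-or-reject verdict through the decoder. An error then replaces the verdict as well as the witness by independent noise. Every action that this noise can trigger is an exact sample from $P$.

Assume $0<\varepsilon\le\delta/2$, and set
$$\lambda=\ln\frac{4\delta}{\varepsilon},\quad k=\lceil24\lambda\rceil,\quad L=\ln\frac{16}{\varepsilon},\quad K=\lceil6L\rceil,\quad \mathcal J=\Big\{j\in\mathbb Z:\frac1\delta\le2^j\le\frac{20\lambda}{\varepsilon}\Big\}.$$
For $j\in\mathcal J$, define the list
$$\mathcal L_j=\{\mathsf{rej},\mathsf{fail},1,\dots,K\}\times\{e\in\{0,1\}^{2^j}:|e|\le k\},$$
where $|e|$ is the Hamming weight. Put
$$\ell=\Big\lceil\log\Big(\frac4\varepsilon\sum_{j\in\mathcal J}|\mathcal L_j|\Big)\Big\rceil,\qquad \beta=2^{-\ell},\qquad s=|\mathcal J|\,\ell .$$

The key contains the following independent objects:

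- a *draft board* and a *spare board*;
- for each $j\in\mathcal J$, a *search board* and a uniformly random function $f_j:\{0,1\}^{2^j}\to\{0,1\}^\ell$;
- auxiliary coins.

Let $a^j,b^j,Z^j_i$ refer to the first $2^j$ slots of search board $j$. Let $W_1,W_2,\dots$ be the tokens of the darts under $P$ on the draft board, in time order.

**Algorithm 1.**

*Drafter.*

1. Send the $s$-bit *sketch* $(f_j(a^j))_{j\in\mathcal J}$.
2. Let $d$ be the earliest dart under $Q$ on the draft board. Send its token as $X$.
3. Call the draft *ok* if between $1$ and $K$ darts under $Q$ arrive by time $L$. If it is ok, send the rank of $d$, by height, among the darts with token $X$ and time at most $L$. Otherwise send $0$.

*Verifier.*

4. If the draft is ok, recover $d$ and count the darts under $P$ that precede it. Call this number $\nu$. Define the verdict
$$D=\begin{cases}\mathsf{fail}&\text{if the draft is not ok, or }\nu\ge K,\\ \nu+1&\text{otherwise, if }d\text{ is under }P,\\ \mathsf{rej}&\text{otherwise.}\end{cases}$$
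5. For each $j$, mark $(D,e)\in\mathcal L_j$ if $f_j(b^j\oplus e)=f_j(a^j)$. Mark each entry whose first component is not $D$ independently with probability $\beta$. Decode as in Lemma 4.2.
6. Scale $j$ *fires* if it returns an entry $(\hat D,\hat e)$ with $b^j_i=\hat e_i=1$ for some $i$. If no scale fires, output $W_1$. Otherwise take the least firing $j$ and the least such $i$, and output
$$Y=\begin{cases}W_{\hat D}&\text{if }\hat D\in\{1,\dots,K\},\\ Z^j_i&\text{if }\hat D=\mathsf{rej},\\ \text{the token of the spare board's earliest dart under }P&\text{if }\hat D=\mathsf{fail}.\end{cases}$$

**Theorem 4.3.** There is an absolute constant $\Delta_0$ such that the following holds for $0<\varepsilon\le\delta/2\le1/2$, every vocabulary and every $H\ge0$. Algorithm 1, with the detector of Appendix A.5, is a $(c,\Delta_0,\varepsilon)$-scheme with
$$c=s+\lceil\log(K+1)\rceil=O(\Phi(\varepsilon,\delta)).$$
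The message length is at most $c$ for every key, and $X\sim Q$.

The proof is in Appendix A. It also shows that $Y$ equals the drafter-independent keyed token $W_1$ except with probability $2\tau+\varepsilon/2$.

### 4.4 Hiding the Message, and Drafter Invariance

Fix $1\le s'\le s$. Replace the draft board by $2^{s'}$ independent boards, indexed by $\{0,1\}^{s'}$. Add to the key a uniformly random injection $\gamma:\{0,1\}^{s'}\to\mathcal V$. Call a dart *low* if its height is at most $2^{-H}$ and its time is at most $L$.

The drafter lets $u$ be the first $s'$ bits of the sketch and sends only the other $s-s'$ bits. It uses board $u$ as the draft board. Let $d=(x,h,t)$ be the earliest dart under $Q$ on that board. The draft is now *ok* if all of the following hold:

- $\max Q\le2^{-H}$ and $t\le L$;
- token $x$ has no low dart on any other of the $2^{s'}$ boards, and none later than $t$ on board $u$;
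- $x$ is outside the range of $\gamma$.

If the draft is ok, the drafter sends $X=x$. Otherwise it sends $X=\gamma(u)$. No rank is sent.

If $X$ is in the range of $\gamma$, the verifier inverts $\gamma$ and learns that the draft is not ok. Otherwise $u$ is the only board on which $X$ has a low dart, and $d$ is the latest such dart. Steps 4–6 are unchanged.

**Theorem 4.4.** Let $0<\varepsilon\le\delta/2\le1/2$. If $V\ge2^H$ and $H\ge s'+\log(16(L+1)/\varepsilon)$, the modified algorithm is an $(s-s',\,s'+\Delta_0,\,\varepsilon)$-scheme.

With $s'=s$, the output depends on the drafter only through $X$. This is the conditional drafter invariance of [12]. So on drafts of high min-entropy, conditional invariance permits acceptance $1-\tau-\varepsilon$, whereas a verifier that ignores the draft is subject to the bound of [5].

## 5 Fundamental Limits

**Theorem 5.1.** There are absolute constants $\kappa>0$ and $\rho_0$ with the following property. If $\varepsilon>0$, $\delta/\varepsilon\ge\rho_0$ and $V\ge2^H/\varepsilon$, then every $(c,\Delta,\varepsilon)$-scheme satisfies
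$$c+\min\{\Delta,H\}\ge\kappa\,\Phi(\varepsilon,\delta).$$

The proof is in Appendix B. Near-optimal acceptance forces the correction token to reveal where $P$ exceeds $Q$. A strong watermark prevents the draft token from carrying this information, so the message must carry it.

**Corollary 5.2 (the trade-off).** Under the assumptions of Theorem 5.1, let $\Delta\ge\Delta_0$. For an absolute constant $C$, a $(c,\Delta,\varepsilon)$-scheme exists if $c+\min\{\Delta,H\}\ge C\Phi$. None exists if $c+\min\{\Delta,H\}<\kappa\Phi$.

*Proof.* Take $C$ large. If $c\ge C\Phi/2$, apply Theorem 4.3. Otherwise $\Delta$ and $H$ are both at least $C\Phi/2$, and Theorem 4.4 applies with $s'=s$. The second claim is Theorem 5.1. ∎

Theorem 5.1 concerns gaps well below $\delta$. The next result shows that even a small improvement on the factor two in the rejection rate has a cost.

**Proposition 5.3.** Let $\delta=1/n$ for an integer $n\ge2$, let $\eta\in(0,1)$, and let $V\ge(n+1)\lceil2^H\rceil$. Consider a $(c,\Delta,\varepsilon)$-scheme whose draft always lies in the support of $Q$. If $\varepsilon\le(1-\eta)\delta$, then
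$$c+\Delta+2\ge\frac\eta8\log\frac{\eta}{8\delta}.$$

For bounded $c$ and $\Delta$, such schemes therefore have worst-case rejection rate $(2-o(1))\delta$ as $\delta\to0$. Plain Poisson coupling is first-order optimal among them, even though their verifiers may inspect the draft.

The restriction to one-way communication is essential.

**Proposition 5.4.** If any number of interactive rounds is allowed, lossless sampling with acceptance exactly $1-\tau$ is possible on every vocabulary with at most $13$ expected bits besides the draft token.

## Concluding Remarks and Limitations

For a single draft and large vocabularies, message bits and watermark bits pay for the same budget $\Phi$, and the min-entropy of the draft limits how much the watermark can pay.

The characterization holds only up to constant factors, and we have not optimized the constants. Typical language-model tokens have little min-entropy, so the case $H=0$ is the one relevant to them. For such tokens the additive loss $\Delta_0$ is a weak guarantee, and the agreement of $Y$ with $W_1$ is more informative. The key is treated as ideal randomness. The verifier enumerates $2^{O(\log(1/\varepsilon)\log(\delta/\varepsilon))}$ list entries, and we report no experiments. Multiple drafts and joint verification of a block are outside our scope.

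## References

[1] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML 2023.

[2] C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.

[3] S. Aaronson. Watermarking of large language models. Talk, 2023.

[4] Z. Hu, H. Huang. Inevitable trade-off between watermark strength and speculative sampling efficiency for language models. NeurIPS 2024.

[5] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest, M. Sudan. Optimality of correlated sampling strategies. Theory of Computing, 2020.

[6] M. Daliri, C. Musco, A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978.

[7] Y. Liu, S. Wan, Z. Gao, D. Gündüz. Watermarkable multi-draft speculative sampling via Poisson processes. arXiv:2609.21858.

[8] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.

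[9] S. Kobus, D. Gündüz. Speculative sampling via exponential races. 2025.

[10] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[11] C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inf. Theory, 2021.

[12] J. Rowan, B. Phan, A. Khisti. List-level distribution coupling with applications to speculative decoding and lossy compression. 2025.

[13] C. Cai, K. Huang. Multi-access speculative inference: uplink or downlink? arXiv:2608.29618.

[14] G. Yang et al. AsymSpec: efficient cloud-edge speculative decoding over asymmetric networks. arXiv:2608.04974.

[15] W. He, X. Li, L. Shen, W. Su, Q. Long. Improving the trade-off between watermark strength and speculative sampling efficiency for language models. arXiv:2602.01428.

[16] T. Sander, P. Fernandez, et al. TextSeal2: distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613.

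[17] M. K. Boroujeny, Y. Jiang, K. Zeng, B. Mark. Multi-bit distortion-free watermarking for large language models. 2024.

[18] H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS 2011.

[19] M. Kapralov, J. Nelson, J. Pachocki, Z. Wang, D. Woodruff, M. Yahyazadeh. Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams. FOCS 2017.

[20] R. Jayaram, D. Woodruff, S. Zhou. Truly perfect samplers for data streams and sliding windows. PODS 2022.

## Appendix A. Proofs of the Achievability Results

We prove Theorems 4.3 and 4.4 together. For Algorithm 1, read $s'=0$.

### A.1 Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* The sets $\Gamma_P\cap\Gamma_Q$, $\Gamma_P\setminus\Gamma_Q$ and $\Gamma_Q\setminus\Gamma_P$ have measures $1-\tau$, $\tau$ and $\tau$. Their darts form independent Poisson processes with uniform locations. This gives part 1. Part 2 follows by considering the earliest dart in the union of the three sets.

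A slot is a witness when it has no dart in $\Gamma_Q$ and at least one in $\Gamma_P\setminus\Gamma_Q$. This gives the formula for $p$, and the opposite discrepancy is symmetric. The bounds on $p$ follow from $(1-e^{-1})\tau\le1-e^{-\tau}\le\tau$.

The string $b$ depends only on the times of darts under $P$, so the first claim of part 4 follows from part 1. In a witness, the earliest dart under $P$ is uniform on $\Gamma_P\setminus\Gamma_Q$, so its token has the residual law. ∎

*Lemma 4.2.* Suppose there is a true entry. With probability $(1-\beta)^{|\mathcal L|-1}(1-\beta)$, it is the only marked entry and is kept. Otherwise the rule returns a uniform entry.

Suppose there is none. With probability $(1-\beta)^{|\mathcal L|}$, nothing is marked. Otherwise the returned entry is uniform, by symmetry. ∎

### A.2 The Verdict

We use the standard bound that a binomial or Poisson variable with mean $\mu$ is at least $r$ with probability at most $(e\mu/r)^r$. For $r\ge6\mu$, this is at most $2^{-r}$.

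**Lemma A.1.** In both versions of the scheme:

1. The verifier recovers the sketch, the draft board and whether the draft is ok. If it is ok, the verifier also recovers $d$.
2. The pair consisting of the draft board and $D$ is independent of the search boards, the functions $f_j$, the spare board and the auxiliary coins.
3. Given $D\ne\mathsf{fail}$, the location of $d$ is uniform on $\Gamma_Q$.
4. On admissible pairs, $\mathbf P(D=\mathsf{fail})\le\varepsilon/4$.

*Proof.* The darts under $P$ that precede $d$ all lie outside $\Gamma_Q$. Hence $\nu$ is determined by the time of $d$ and the darts outside $\Gamma_Q$, and it is independent of the location of $d$. Moreover,
$$\mathbf P(\nu\ge K)=\Big(\frac{\tau}{1+\tau}\Big)^K\le2^{-K}\le\frac{\varepsilon}{16}.$$

*Algorithm 1.* Every dart with token $X$ that is lower than $d$ is under $Q$. So on an ok draft the rank is at most $K$, and it identifies $d$. Part 2 is immediate. Being ok depends only on the times of the darts under $Q$, which gives part 3. The draft is not ok with probability at most $e^{-L}+2^{-K}\le\varepsilon/8$, which gives part 4.

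*Hidden version.* Part 1 was checked in Section 4.4; note that $d$ is low whenever the draft is ok. For part 2, condition on the objects listed there. This fixes $u$. The joint law of board $u$ and the ok event is the same for every $u$.

If $\max Q>2^{-H}$, then $D=\mathsf{fail}$ always, and parts 3 and 4 are vacuous. Otherwise, condition on $d=(x,h,t)$ and on all earlier darts of the draft board. The draft is ok with probability
$$\mathbf 1\{t\le L\}\,\exp\!\Big(-2^{-H}\big[(L-t)+(2^{s'}-1)L\big]\Big)\Big(1-\frac{2^{s'}}V\Big).$$
This does not depend on $(x,h)$, which gives part 3. The draft is not ok with probability at most $e^{-L}+2^{s'-H}(L+1)\le\varepsilon/8$, which gives part 4. ∎

### A.3 Losslessness

Fix any $P$ and $Q$. Condition on $D$ and on the draft, spare and search boards. By Lemma A.1(2), the functions $f_j$ are still independent and uniform.

At scale $j$, call $(D,a^j\oplus b^j)$ the true entry if it belongs to $\mathcal L_j$. It is marked. Every other entry is marked independently with probability $\beta$, because distinct patterns $e$ give distinct strings $b^j\oplus e$.

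By Lemma 4.2, we may therefore describe the decoder as follows. Independently of these boards, of $D$ and of the other scales, scale $j$ is *corrupted* with probability $1-(1-\beta)^{|\mathcal L_j|}$. A corrupted scale returns an independent uniform entry. An uncorrupted scale returns the correct answer. By the choice of $\ell$,
$$\mathbf P(\text{some scale is corrupted})\le\beta\sum_j|\mathcal L_j|\le\varepsilon/4. \tag{1}$$

Whether scale $j$ fires depends only on its search board and its own corruption variables. In particular, it does not depend on the draft board or on $D$. There are three cases.

**No scale fires.** The output is $W_1$, whose conditional law is $P$.

**The first firing scale $j$ is corrupted.** Condition also on the returned entry and on $b^j$. The string $a^j$ played no part in this firing. By Lemma 4.1(1) and (4), each of $W_{\hat D}$, $Z^j_i$ and the spare token has conditional law $P$.

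**The first firing scale $j$ is uncorrupted.** Then $\hat D=D$ and slot $i$ is a witness. So $Z^j_i$ has the residual law, independently of the draft board and $D$.

- Given $D=\mathsf{fail}$, the output is the spare token, which has law $P$.
- Given $D\ne\mathsf{fail}$, the dart $d$ is uniform on $\Gamma_Q$ by Lemma A.1(3). If it is under $P$, the output is $W_D=X$, which contributes mass $\min\{P(x),Q(x)\}$ to each token $x$. With the remaining probability $\tau$, the output is $Z_i^j$, which contributes $(P(x)-Q(x))_+$. The total is $P(x)$.

Thus $Y\sim P$. ∎

### A.4 Acceptance and Message Length

Let $(P,Q)$ be admissible. Let $\hat\jmath$ be the least scale that has a witness and satisfies $|a^j\oplus b^j|\le k$, with $\hat\jmath=\infty$ if there is none. In the absence of corruption, $\hat\jmath$ is the first firing scale.

Suppose first that $\tau>\varepsilon/2$. Let $j^*$ be the least integer with $2^{j^*}p\ge\lambda$. Then
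$$\frac1\delta\le\frac\lambda p\le2^{j^*}<\frac{2\lambda}p\le\frac{20\lambda}\varepsilon,$$
so $j^*\in\mathcal J$. At a scale $j\le j^*$, there is no witness with probability at most $e^{-2^jp}$. The expected number of differences is below $4\lambda$, so there are more than $k$ with probability at most $2^{-k}\le e^{-\lambda}$. Consequently,
$$\mathbf P(\hat\jmath>j^*)\le2e^{-\lambda}=\frac{\varepsilon}{2\delta},\qquad \mathbf P(\hat\jmath>j)\le e^{-2^jp}+2e^{-\lambda}\quad(j\in\mathcal J). \tag{2}$$
Hence $\tau\,\mathbf P(\hat\jmath=\infty)\le\varepsilon/2$. This inequality also holds trivially when $\tau\le\varepsilon/2$.

By (1) and Lemma A.1(4), with probability at least $1-\varepsilon/2$ no scale is corrupted and $D\ne\mathsf{fail}$. On this event, a rejection can occur in two ways:

- If $\hat\jmath<\infty$, it requires that $d$ is not under $P$, which has probability $\tau$.
- If $\hat\jmath=\infty$, it requires that $d$ is not the earliest dart under $P$, which has probability at most $2\tau$.

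Both requirements are independent of $\hat\jmath$. Therefore
$$\mathbf P(Y\ne X)\le\varepsilon/2+\tau+\tau\,\mathbf P(\hat\jmath=\infty)\le\tau+\varepsilon .$$
On the same event, $Y=W_1$ whenever $d$ is the earliest dart under $P$. This gives $\mathbf P(Y\ne W_1)\le2\tau+\varepsilon/2$.

For the length, note that $|\mathcal J|=O(\lambda)$ and $|\mathcal L_j|\le(K+2)(2^j+1)^k$. Also $j=O(\log(1/\varepsilon))$ for $j\in\mathcal J$. So $\ell=O(\lambda\log(1/\varepsilon))$. Since $\lambda=O(\log(\delta/\varepsilon))$, we obtain $s=O(\Phi)$. The rank adds only $O(\log L)=O(\Phi)$ bits. ∎

### A.5 Watermark Strength

Give each board a weight function of time:
$$w(t)=\frac{2^{-s'}}{3(1+t)^2}\ \text{ on each of the }2^{s'}\text{ possible draft boards},$$
$$w(t)=\frac1{3(1+t)^2}\ \text{ on the spare board},\qquad w(t)=\frac{4^{-j}}6\,\mathbf 1\{t\le2^j\}\ \text{ on search board }j.$$
The integrals of these functions sum to at most one. The detector computes
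$$\pi(y,\zeta)=\min\Big\{1,\ \inf h/w(t)\Big\},$$
where the infimum runs over all darts $(y,h,t)$ on all boards. For fixed $y$, the expected number of darts with $h\le u\,w(t)$ is at most $u$. So $\pi$ is a $p$-value.

The output is always the token of a dart under $P$. Writing $w_{\rm out}$ for that dart's weight, we have $\pi(Y,\zeta)\le P(Y)/w_{\rm out}$. Since $Y\sim P$,
$$\mathbf E[-\log\pi(Y,\zeta)]\ge\mathrm{Ent}(P)-\mathbf E\log(1/w_{\rm out}).$$
Define the *cost* of the output dart as $2\log(1+t)$ on the draft or spare board, and as $2j$ on search board $j$. Then $\log(1/w_{\rm out})$ is at most $s'+\log6$ plus the cost. It remains to bound the expected cost by a constant on admissible pairs.

**Some scale is corrupted.** This event is independent of the boards used. The output dart is one of the first $K$ darts under $P$ on the draft board, the first on the spare board, or a search dart. By Jensen's inequality, the conditional expected cost is at most $2\log(K+2)+2\max\mathcal J=O(\log(1/\varepsilon))$. By (1), the contribution is $O(1)$.

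**No corruption, output from the draft or spare board.** The output dart is $d$ or the earliest dart under $P$ on one of these two boards. Each of these three darts has an $\mathrm{Exp}(1)$ time. The contribution is at most $6$.

**No corruption, output from a search board.** This requires that $d$ is not under $P$, an event of probability $\tau$ independent of $\hat\jmath$. The contribution is at most $2\tau\,\mathbf E[\hat\jmath;\hat\jmath<\infty]$. If $\tau\le\varepsilon/2$, this is $O(\varepsilon\log(1/\varepsilon))=O(1)$.

Otherwise, let $j_0=\min\mathcal J$. Then $2^{j_0}<2/\delta\le1/p$, and (2) gives
$$\mathbf E[\hat\jmath;\hat\jmath<\infty]\le j_0+\sum_{j\ge j_0}e^{-2^jp}+2|\mathcal J|e^{-\lambda}\le\log(1/p)+O(1).$$
Since $p\ge\tau/5$ and $\tau\log(5/\tau)$ is bounded, the contribution is again $O(1)$.

This completes the proofs of Theorems 4.3 and 4.4. ∎

## Appendix B. Proofs for Section 5

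### B.1 A Strong Watermark Leaves Little Room in the Token

**Lemma B.1.** Consider a $(c,\Delta,\varepsilon)$-scheme. Let $Q$ be uniform on a set $A$ with $|A|\ge2^H$, and let $\alpha\in(0,1)$. Then $\mathbf P(X\notin A)\le\varepsilon$. Moreover, with probability at least $1-2\alpha-\varepsilon$,
$$X\in A,\qquad |M|\le c/\alpha,\qquad \pi(X,\zeta)\le2^{(\Delta+2)/\alpha}/|A|.$$

*Proof.* The pair $(X,M)$ does not depend on the target, so take $P=Q$. Then $Y\in A$ almost surely, and $X=Y$ with probability at least $1-\varepsilon$.

Put $T=|A|\,\pi(Y,\zeta)$. A union bound over $A$ gives $\mathbf P(T\le u)\le u$. So the negative part of $\log T$ has mean at most $\log e<2$. The watermark guarantee says that $\mathbf E\log T\le\Delta$, and hence $\mathbf E(\log T)_+\le\Delta+2$. Apply Markov's inequality to $(\log T)_+$ and to $|M|$. ∎

### B.2 A Peeling Lemma

The following argument adapts [19], using exponential clocks to simplify the treatment of adaptivity.

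**Lemma B.2.** Let $z$ be uniform on $[N]^m$, with $N\ge16$ and $m\ge256$. Let $\omega$ be independent public randomness, and let $\Lambda=\Lambda(z,\omega)$ be a discrete message.

Suppose a decoder has the following property for every fixed $z$ and every nonempty $U\subseteq[m]$. Given $\omega$, $\Lambda$, $U$ and $(z_i)_{i\notin U}$, it returns a pair $(i,z_i)$ with $i\in U$, except with probability $\varphi$.

Let $r\ge1$ be an integer with $e^{2r}\varphi\le1/4$, and suppose that $R:=\lfloor(r/2)\ln m\rfloor\le\sqrt m/2$. Then
$$\mathrm{Ent}(\Lambda)\ge\tfrac14R\log N .$$

*Proof.* Give each index $i$ an independent clock $\theta_i\sim\mathrm{Exp}(1)$. For rounds $j=1,\dots,R$, put
$$U_j^0=\{i:\theta_i>j/r\},\qquad U_j=U_j^0\setminus C_{j-1},$$
where $C_0=\emptyset$. If $U_j\neq\emptyset$, run the decoder on $U_j$. If it succeeds, obtain $C_j$ by adding the returned index to $C_{j-1}$. In every other case, put $C_j=C_{j-1}$.

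*Adaptivity costs a bounded factor.* Fix $z$ and $\omega$. In each round, examine only the clocks of indices that are still present. A clock whose index was decoded in round $l$ is never examined again.

Condition on the history that determines $U_j$. The clocks of decoded indices are then independent, each conditioned only on exceeding its value $l/r$. At most one index is decoded per round. By memorylessness, all these clocks ring by time $j/r$ with probability at least
$$\prod_{v\ge1}(1-e^{-v/r})\ge\exp\Big(r\int_0^\infty\ln(1-e^{-x})\,dx\Big)=e^{-\pi^2r/6}\ge e^{-2r}.$$
When they do, $U_j^0=U_j$. Thus, for every set $U$,
$$\mathbf P(U_j=U\mid z,\omega)\le e^{2r}\,\mathbf P(U_j^0=U).$$
Sum over the nonempty sets on which the decoder fails, and average over $(z,\omega)$. The decoder is run and fails in round $j$ with probability at most $e^{2r}\varphi\le1/4$.

*Many rounds succeed.* The size of $U_j^0$ is binomial with mean at least $\sqrt m$. By Chebyshev's inequality, it is below $\sqrt m/2$ with probability at most $4/\sqrt m\le1/4$. Otherwise $U_j\ne\emptyset$, because $|C_{j-1}|<R\le\sqrt m/2$. Hence $\mathbf E|C_R|\ge R/2$.

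*Encoding.* Given $\omega$ and the clocks, $z$ is determined by three items:

- the message $\Lambda$;
- the $R$ success indicators;
- the values $z_i$ for $i\notin C_R$, listed in increasing order of $\theta_i$.

Indeed, replay the rounds. Whenever the clock of an undecoded index rings, read the next listed value. After the last round, read the remaining values. Therefore
$$m\log N\le\mathrm{Ent}(\Lambda)+R+(m-R/2)\log N .$$
The claim follows because $\log N\ge4$. ∎

### B.3 Proof of Theorem 5.1

Put $\rho=\delta/\varepsilon$ and
$$m=\lceil\rho^{1/3}\rceil,\qquad N=\lceil\rho^{1/3}/\delta\rceil,\qquad n=mN,\qquad G=\lceil2^H\rceil .$$
Then $n\le4\rho^{-1/3}/\varepsilon$ and $\log N\ge\frac13\log(1/\varepsilon)$. We take $\rho_0$ large enough for every estimate below. In particular, $\varepsilon\le1/8$ and $(n+m)G\le2^H/\varepsilon\le V$.

**The instances.** Consider the $n+m$ labels in $([m]\times[N])\cup\{\star_0,\dots,\star_{m-1}\}$. Assign them disjoint blocks of $G$ tokens, uniformly at random and independently of $\zeta$. The assignment is public.

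For $z\in[N]^m$, let $Q$ be uniform on the union $A$ of the blocks with labels
$$\{(i,v):v\ne z_i\}\cup\{\star_0,\dots,\star_{m-1}\}.$$
There are exactly $n$ such labels.

For nonempty $U\subseteq[m]$, obtain $P$ from $Q$ by replacing the labels $\star_0,\dots,\star_{|U|-1}$ with the labels $(i,z_i)$, $i\in U$. The distribution $P$ can be constructed from $U$ and $(z_i)_{i\notin U}$ alone, since it contains every label $(i,v)$ with $i\in U$. The pair is admissible, because $\tau=|U|/n\le1/N\le\delta$.

An output outside $A$ reveals a pair $(i,z_i)$ with $i\in U$. Since $\mathbf P(Y\in A)=1-\tau$, the acceptance guarantee and Lemma B.1 give
$$\mathbf P(Y\in A,\ Y\ne X)\le(1-\tau)-\mathbf P(Y=X)+\mathbf P(X\notin A)\le2\varepsilon. \tag{3}$$

**An event the drafter can recognize.** Put $u=2^{8(\Delta+2)}$, and call a token *early* if its $p$-value is at most $u/(nG)$. Let $\mathcal A$ be the event that all of the following hold:

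- $X$ is an early token of $A$;
- $|M|\le8c$;
- $A$ contains at most $8u$ early tokens.

The expected number of early tokens in $A$ is at most $u$. So Markov's inequality and Lemma B.1, with $\alpha=1/8$, give $\mathbf P(\mathcal A)\ge1-\frac38-\varepsilon\ge\frac12$.

The event $\mathcal A$ and the token $X$ are determined by $(A,\zeta)$. Given $(A,\zeta)$, the block of $\star_0$ is a uniformly random $G$-subset of $A$. Hence the event
$$\mathcal G=\mathcal A\cap\{X\text{ lies in the block of }\star_0\}$$
has probability at least $1/(2n)$. It does not depend on $U$.

On $\mathcal G$ we have $P(X)=0$, so $Y\ne X$. By (3),
$$\mathbf P(Y\in A\mid\mathcal G)\le4n\varepsilon\le16\rho^{-1/3}=:\varphi .$$

**The message.** Let $\omega$ be an infinite sequence of independent copies of the block assignment and the key. Given $z$, select the first copy on which $\mathcal G$ occurs. Let $\Lambda$ consist of three parts:

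- the index of that copy;
- the string $M$;
- the position of $X$ among the early tokens in the block of $\star_0$.

The decoder reconstructs $X$ and $M$ and runs the verifier. The selected copy has the conditional law given $\mathcal G$. So the decoder satisfies the hypothesis of Lemma B.2 with failure probability $\varphi$.

The index has mean at most $2n$, and thus entropy at most $\log(2en)$. There are at most $2^{8c+1}$ possible strings $M$ and at most $\min\{8u,G\}$ possible positions. Consequently,
$$\mathrm{Ent}(\Lambda)\le8\big(c+\min\{\Delta,H\}\big)+\log(1/\varepsilon)+25. \tag{4}$$

**Conclusion.** Take $r=\lfloor(\ln\rho)/12\rfloor$. For large $\rho$, we have $e^{2r}\varphi\le16\rho^{-1/6}\le1/4$ and $(\ln\rho)^2/100\le R\le\sqrt m/2$. Lemma B.2 gives
$$\mathrm{Ent}(\Lambda)\ge\frac{(\ln\rho)^2\log(1/\varepsilon)}{1200}.$$
For large $\rho_0$, the last two terms of (4) are at most half of this quantity. The theorem follows. ∎

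### B.4 Proof of Proposition 5.3

We may assume $\delta\le\eta/4$, since otherwise the right-hand side is negative. Take disjoint blocks $A_0,\dots,A_n$ of $G=\lceil2^H\rceil$ tokens each. Let $Q_z$ be uniform on all blocks except $A_z$.

Use draft distribution $Q_z$ and target $Q_y$, with $y\ne z$, and call the output $Y_y$. This pair is admissible, with $\tau=1/n$. Each of the events $\{X\in A_y\}$ and $\{Y_y\in A_z\}$ forces a rejection, and the second has probability $1/n$. Therefore
$$\mathbf P(X\in A_y)+\frac1n-\mathbf P(X\in A_y,\ Y_y\in A_z)\le\frac{2-\eta}n .$$
Summing over the $n$ values $y\neq z$ gives
$$\sum_{y\ne z}\mathbf P(X\in A_y,\ Y_y\in A_z)\ge\eta .$$
So $z$ can be guessed from $(X,M,\zeta)$ with probability at least $\eta$. Find the block $A_y$ containing $X$, run the verifier with target $Q_y$, and name the block of its output.

Put $\alpha=\eta/8$ and $u=2^{(\Delta+2)/\alpha}$. Let $\mathcal T(\zeta)$ be the set of pairs $(x,M)$ in which $x$ belongs to one of the blocks, $\pi(x,\zeta)\le u/(nG)$, and $|M|\le c/\alpha$. Then
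$$\mathbf E|\mathcal T(\zeta)|\le2u\cdot2^{c/\alpha+1}.$$
By Lemma B.1, for each $z$ the guess is correct and $(X,M)\in\mathcal T(\zeta)$ with probability at least $\eta-2\alpha-\varepsilon\ge\eta/2$. For fixed $\zeta$, each element of $\mathcal T(\zeta)$ produces only one guess. Summing over $z$ yields
$$(n+1)\,\eta/2\le4\cdot2^{(c+\Delta+2)/\alpha},$$
which rearranges to the claim. ∎

### B.5 Proof of Proposition 5.4

The drafter takes the earliest dart $d$ under $Q$ on a board and sends its token $X$. It also sends, in unary, the number of earlier darts with token $X$ and height at most one. This number identifies $d$ and has mean at most one, so it costs at most two expected bits.

The verifier accepts if $d$ is under $P$, and announces its decision with one bit. Otherwise the drafter sends the slot bits $a_1,a_2,\dots$ of an independent board. The verifier answers each with one bit, stops at the first witness $i$, and outputs $Z_i$.

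This last phase occurs with probability $\tau$ and lasts $1/p\le5/\tau$ slots on average. The expected total is at most $2+1+10=13$ bits. By Lemma 4.1, the output has law $P$ and equals $X$ with probability $1-\tau$. ∎
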